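\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\TA}{\mathcal{T}_{A}}
\newcommand{\TAs}{\mathcal{T}_{A}^{*}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Orders of Conditioning and Robustness for Lyapunov Equations
with Entrywise Nonnegative Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

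\begin{abstract}
We study the class of real Hurwitz $n\times n$ matrices $A$ for which the
solution of $A^\top X+XA=-R$ is entrywise nonnegative for every positive
semidefinite $R$. Ferrante showed that it contains all Hurwitz companion
matrices and their transforms by entrywise nonnegative changes of basis.
We prove that the least condition number of the Lyapunov equation over this
subclass is $\exp(\pi\sqrt{n/2}+O(\log n))$, whereas over the whole class
it has order exactly $n\log n$. We also prove that the largest relative
radius of a ball contained in the class has order exactly $1/n$. All norms
are spectral norms, and the extrema are taken without prescribing the
eigenvalues. The bounds for the whole class rest on a structural fact:
each of its members satisfies $\tr A=u^\top Au$ for some nonnegative unit
vector $u$. The matrices attaining the two orders are explicit, and
describe equally spaced damped oscillators in suitable coordinates.
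\end{abstract}

\section{Introduction}

A Hurwitz matrix $A\in\R^{n\times n}$ defines the two Lyapunov equations
\begin{equation}\label{eq:lyap}
  AP+PA^\top=-Q,\qquad A^\top X+XA=-R,
\end{equation}
whose solutions $P=\TA(Q)$ and $X=\TAs(R)$ are the Gramians, energy
functions and stationary covariances of linear systems theory. The
operators $\TA$ and $\TAs$ are adjoint to each other, and both preserve
positive semidefiniteness and positive definiteness. For special matrices
$A$ they also relate semidefiniteness to the signs of the entries. Ferrante
\cite[Theorem~1]{FerranteDuality} proved that the following properties of
$A$ are equivalent:
\begin{align}
  Q=Q^\top\geq0&\quad\Longrightarrow\quad\TA(Q)\succeq0,\label{eq:primal}\\
  R=R^\top\succeq0&\quad\Longrightarrow\quad\TAs(R)\geq0,\label{eq:adjoint}
\end{align}
where $\geq$ is the entrywise order. We denote by $\Pn$ the class of real
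Hurwitz $n\times n$ matrices with these properties.

Fortuna conjectured that $\Pn$ contains every real Hurwitz companion matrix
$C$, written as in \eqref{eq:companion} below. This was proved for real
spectra in \cite{FerranteCompanion}, and in general in
\cite{FerranteDuality} and by Wang, Colaneri and Chen \cite{WCC}. In
\cite[Theorem~4]{FerranteDuality} the result is extended to
\[
  \Cn:=\{T^{-1}CT:\ C\text{ real Hurwitz companion},\ T\geq0,\ \det T\neq0\}.
\]
The same paper exhibits a matrix in $\mathcal P_3\setminus\mathcal C_3$. It
also shows, by a continuity argument which gives no radius, that some
matrices have a whole neighbourhood in $\Pn$.

We ask how much can be gained by leaving $\Cn$, and how large these
neighbourhoods can be. For $A\in\Pn$ let $X_A:=\TAs(I)$ and
\[
  \kappa(A):=2\|A\|\,\|X_A\|,\qquad
  \rho(A):=\frac{\inf\{\|E\|:\ E\in\R^{n\times n},\ A+E\notin\Pn\}}{\|A\|}.
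\]
The number $\|X_A\|$ is the norm of $\TAs$ induced by the spectral norm,
and $\kappa(A)\geq1$ is the standard condition number of the second equation
in \eqref{eq:lyap} \cite{HewerKenney}. The number $\rho(A)$ is the relative
accuracy with which $A$ must be known for \eqref{eq:primal} and
\eqref{eq:adjoint} to be guaranteed. Stability alone imposes no limitation
of either kind: the matrix $-I$ has condition number $1$ and remains
Hurwitz under all perturbations of norm less than $1$.

Our main results, Theorems~\ref{theo:kappa} and \ref{theo:rho}, state that
for every $n\geq2$
\[
  n(\log n-2)\le\inf_{A\in\Pn}\kappa(A)\le400\,n\log n,
  \qquad
  \frac{c_0}{n}\le\sup_{A\in\Pn}\rho(A)\le\frac1{2n-1},
\]
where $c_0>0$ is an absolute constant. The lower bound on $\kappa$ and the
upper bound on $\rho$ limit every possible extension of the companion-matrix
theorem to other state matrices. Both rely on the inequality
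$|\tr A|\le\|A\|$, which we prove for all $A\in\Pn$. The other two bounds
come from explicit matrices, whose eigenvalues we are free to choose. For
large $n$ such matrices cannot be found in $\Cn$, because
Theorem~\ref{theo:companion} gives
\[
  \inf_{A\in\Cn}\kappa(A)=\exp\bigl(\pi\sqrt{n/2}+O(\log n)\bigr).
\]

The numerical fragility of companion forms is well known. For example,
Kenney and Laub \cite{KenneyLaub} study their controllability and stability
radii, and Mullhaupt and Riedel \cite{MullhauptRiedel} bound from below the
condition numbers of their discrete-time Gramians. Those results do not
concern the sign properties \eqref{eq:primal} and \eqref{eq:adjoint}. Here
we determine how much of the fragility survives the best nonnegative change
of basis, and how much is forced by the sign properties themselves. We know
of no earlier bounds of this type on $\Pn$ or $\Cn$.

Section~\ref{sec:aux} collects five lemmas. The bounds valid on all of
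$\Pn$ are derived in Section~\ref{sec:bounds}, and the matrices attaining
their orders are built in Section~\ref{sec:construction}.
Section~\ref{sec:companion} treats $\Cn$. Section~\ref{sec:interpretations}
reads the results in terms of decay rates and covariances, and
Section~\ref{sec:conclusions} records what remains open.

{\bf Notation.}
We write $\Sn$ for the real symmetric $n\times n$ matrices with the Frobenius
inner product. The symbols $\geq$, $>$ and $|\cdot|$ act entrywise, while
$\succeq$ and $\succ$ refer to the semidefinite order. The Euclidean and
spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The
canonical vectors are $\eps_k$, the all-ones vector is $\one$, and
$Q_{kl}:=\eps_k\eps_l^\top+\eps_l\eps_k^\top$. For positive vectors $p,q$ we set
\[
  \|Z\|_{p,q}:=\|\Phi Z\Phi^{-1}\|,\qquad \Phi:=\diag\bigl(\sqrt{p_j/q_j}\bigr).
\]
We put $j':=n+1-j$, denote by $\Pi$ the permutation matrix with
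$\Pi\eps_j=\eps_{j'}$, and let $D:=\diag\bigl(j-\frac{n+1}2\bigr)_{j=1}^n$, so
that $\Pi D=-D\Pi$. Finally, $f\lesssim g$ means that $f\le Kg$ for an
absolute constant $K$, and $f\asymp g$ means $f\lesssim g\lesssim f$.
Logarithms are natural, and $n\geq2$ is assumed for all matrices.

\section{Auxiliary results}\label{sec:aux}

We start with a sufficient condition for membership in $\Pn$. The passage to
a Cauchy-like matrix built from left eigenvectors is the one used in
\cite{FerranteCompanion} for companion matrices with real spectrum. We apply
it when the diagonal of that matrix dominates.

\begin{lemma}\label{lem:criterion}
Let $A\in\R^{n\times n}$ satisfy $WA=\Lambda W$, where $W\in\C^{n\times n}$ is
nonsingular and $\Lambda=\diag(\lambda_j)$ with $-\alpha\le\Re[\lambda_j]<0$.
Suppose that all entries of $W$ are nonzero and that
$|\arg W_{jk}|\le\theta<\pi/4$. Let $\Gamma$ have zero diagonal and entries
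$\Gamma_{hj}=-1/(\lambda_h+\bar\lambda_j)$ for $h\neq j$. If
\begin{equation}\label{eq:criterion}
  2\alpha\|\Gamma\|_{p,q}\le\cos2\theta
  \qquad\text{for all columns $p,q$ of $|W|$},
\end{equation}
then $A\in\Pn$.
\end{lemma}

\begin{proof}
The matrices $Q_{kl}$ generate the cone of symmetric nonnegative matrices, so
it suffices to show that $\hat P:=W\TA(Q_{kl})W^*\succeq0$. The Lyapunov
equation gives
\[
  \hat P_{hj}=-\frac{W_{hk}\overline{W_{jl}}+W_{hl}\overline{W_{jk}}}
  {\lambda_h+\bar\lambda_j}.
\]
Let $p=|W|\eps_k$ and $q=|W|\eps_l$, and write $W\eps_k=U_kp$ and
$W\eps_l=U_lq$ with $U_k,U_l$ diagonal and unitary. For each $j$, divide row
$j$ and column $j$ of $\hat P$ by $\sqrt{p_jq_j}$. The diagonal entries become
\[
  \frac{\cos(\arg W_{jk}-\arg W_{jl})}{|\Re[\lambda_j]|}\geq\frac{\cos2\theta}{\alpha}.
\]
The off-diagonal part becomes $Z+Z^*$ with $Z=U_k\Phi\Gamma\Phi^{-1}U_l^*$.
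Its norm is at most $2\|\Gamma\|_{p,q}\le\cos(2\theta)/\alpha$, and hence
$\hat P\succeq0$.
\end{proof}

The next two lemmas provide bounds of the form \eqref{eq:criterion}. The first
is a version of Schur's test.

\begin{lemma}\label{lem:schur}
Let $N\in\Sn$ and $Z\in\C^{n\times n}$ satisfy $|Z|\le N$. If $p,q>0$,
$Np\le Kp$ and $Nq\le Kq$, then $\|Z\|_{p,q}\le K$.
\end{lemma}

\begin{proof}
Let $M=\Phi N\Phi^{-1}$ and $y=\Phi q=\Phi^{-1}p$. Then $My\le Ky$ and
$M^\top y\le Ky$, so that $M^\top My\le K^2y$. Since $M^\top M\geq0$ and
$y>0$, the spectral radius of $M^\top M$ is at most $K^2$. As
$|\Phi Z\Phi^{-1}|\le M$, we get $\|Z\|_{p,q}\le\|M\|\le K$.
\end{proof}

The second uses the discrete Hunt--Muckenhoupt--Wheeden theorem
\cite[Theorem~10]{HMW}, which reads as follows. Suppose that
$\varphi:\Z\to(0,\infty)$ satisfies
\begin{equation}\label{eq:A2}
  \Bigl(\frac1{|J|}\sum_{j\in J}\varphi(j)\Bigr)
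  \Bigl(\frac1{|J|}\sum_{j\in J}\frac1{\varphi(j)}\Bigr)\le K
\end{equation}
for all finite intervals $J\subset\Z$. Then there is $K'$, depending only on
$K$, such that all finitely supported sequences $x$ satisfy
\begin{equation}\label{eq:HMW}
  \sum_h\varphi(h)\Bigl|\sum_{j\neq h}\frac{x_j}{h-j}\Bigr|^2
  \le K'\sum_j\varphi(j)|x_j|^2 .
\end{equation}
We need it for quotients of the following weights, defined for $m,j\in\Z$ and
$1\le k\le n$:
\begin{equation}\label{eq:weights}
  v(m):=(1+|m|)^{-3/4},\qquad p_k(j):=v(j-k)+v(j-k').
\end{equation}
We also write $p_k$ for the vector $(p_k(j))_{j=1}^n$.

\begin{lemma}\label{lem:weights}
For all $j\in\Z$ and $1\le k\le n$,
\begin{equation}\label{eq:convolution}
  \sum_{h\in\Z}\frac{p_k(h)^2}{(1+|h-j|)^2}\lesssim p_k(j)^2 .
\end{equation}
Moreover, if $Z\in\C^{n\times n}$ has zero diagonal and
$|Z_{hj}-(h-j)^{-1}|\le(h-j)^{-2}$ for $h\neq j$, then
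$\|Z\|_{p_k,p_l}\lesssim1$ for all $k,l$.
\end{lemma}

\begin{proof}
Together with \eqref{eq:convolution} we prove that, for every finite interval $J$,
\begin{equation}\label{eq:A1}
  \frac1{|J|}\sum_{j\in J}p_k(j)\lesssim\min_{j\in J}p_k(j).
\end{equation}
Both estimates are preserved, up to constants, by translation and by the sum
of two weights. We may therefore replace $p_k$ with $v$.

In \eqref{eq:convolution}, the terms with $|h|\geq|j|/2$ have $v(h)\le2v(j)$,
and their sum is $\lesssim v(j)^2$. The other terms have
$1+|h-j|\geq(1+|j|)/2$. Since $v$ is square summable, their sum is
$\lesssim(1+|j|)^{-2}\le v(j)^2$.

For \eqref{eq:A1}, let $m=\max_{j\in J}|j|$, so that the minimum equals $v(m)$.
If $|J|\le m/2$, then $v\le2v(m)$ on $J$. Otherwise $|J|\geq(1+m)/2$, and we use
$\sum_{|j|\le m}v(j)\lesssim(1+m)v(m)$.

By \eqref{eq:A1}, the average of $p_k/p_l$ over $J$ is
$\lesssim\min_Jp_k/\min_Jp_l$, and the same holds with $k$ and $l$ exchanged.
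Thus $\varphi=p_k/p_l$ satisfies \eqref{eq:A2} with an absolute constant. Let
$Z_0$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries
$(h-j)^{-1}$. Then \eqref{eq:HMW} gives $\|Z_0\|_{p_k,p_l}\lesssim1$. On the
other hand, \eqref{eq:convolution} and the Cauchy--Schwarz inequality give
$\sum_{h\neq j}p_k(h)(h-j)^{-2}\lesssim p_k(j)$, and likewise for $p_l$. Hence
$\|Z-Z_0\|_{p_k,p_l}\lesssim1$ by Lemma~\ref{lem:schur}.
\end{proof}

We also need a change of basis whose entries decay like $v$ and which does not
increase the order of magnitude of $\|D\|$.

\begin{lemma}\label{lem:V}
Let $B\in\Sn$ be defined by
$x^\top Bx=n^{-2}\|x\|^2+\sum_{j=1}^{n-1}(x_{j+1}-x_j)^2$, and let
$V:=B^{-1/8}$. Then $V\Pi=\Pi V$ and
\[
  \|V^{-1}\|\le2,\qquad\|V^{-1}DV\|\le\tfrac32n,\qquad V_{jk}\asymp v(j-k).
\]
\end{lemma}

\begin{proof}
The matrix $B$ commutes with $\Pi$ and satisfies $0\prec B\preceq5I$. This
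gives $V\Pi=\Pi V$ and $\|V^{-1}\|\le2$. From
$(Dx)_{j+1}-(Dx)_j=D_{j+1,j+1}(x_{j+1}-x_j)+x_j$ and $\|D\|\le n/2$ we obtain
\[
  (Dx)^\top B(Dx)\le\tfrac94\|x\|^2+\tfrac{n^2}2\sum_{j=1}^{n-1}(x_{j+1}-x_j)^2
  \le\tfrac94n^2\,x^\top Bx .
\]
Imaginary powers of $B$ are unitary, so $\|B^zDB^{-z}\|\le3n/2$ on the lines
$\Re[z]=0$ and $\Re[z]=1/2$. By the three-lines theorem the same bound holds
at $z=1/8$.

\medskip

To estimate the entries we use
\[
  V=\frac{\sin(\pi/8)}{\pi}\int_0^\infty t^{-1/8}(tI+B)^{-1}\,dt .
\]
Substitute $t=t(\tau):=4\sinh^2(\tau/2)-n^{-2}$, so that
$dt=2\sinh\tau\,d\tau$. The variable $\tau$ ranges over $(\tau_0,\infty)$,
where $2\sinh(\tau_0/2)=1/n$ and hence $1/(2n)\le\tau_0\le1/n$. The $k$-th
column $x$ of $(tI+B)^{-1}$ solves
$-x_{j-1}+2x_j\cosh\tau-x_{j+1}=(\eps_k)_j$ with $x_0=x_1$ and $x_{n+1}=x_n$.
For $m:=k-j\geq0$ this yields
\[
  [(tI+B)^{-1}]_{jk}
  =\frac{\cosh\bigl((j-\frac12)\tau\bigr)\cosh\bigl((n-k+\frac12)\tau\bigr)}
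  {\sinh\tau\,\sinh n\tau}\asymp\frac{e^{-m\tau}}{\sinh\tau},
\]
where we used $n\tau\geq1/2$. Therefore
$V_{jk}=V_{kj}\asymp\int_{\tau_0}^\infty t(\tau)^{-1/8}e^{-m\tau}\,d\tau$.
Since
\[
  t(\tau)=4\sinh\frac{\tau-\tau_0}2\,\sinh\frac{\tau+\tau_0}2
  \geq4\sinh^2\frac{\tau-\tau_0}2,
\]
this integral is at most $\int_0^\infty(2\sinh(u/2))^{-1/4}e^{-mu}\,du$. The
latter is finite for $m=0$, and for $m\geq1$ it is at most
$\int_0^\infty u^{-1/4}e^{-mu}\,du\lesssim v(m)$. For the lower bound, restrict
the integral to $1/(1+m)\le\tau\le2/(1+m)$, which is allowed because
$1+m\le n$. There $t(\tau)\le4\tau^2$ and $e^{-m\tau}\geq e^{-2}$, so the
integral is $\gtrsim v(m)$.
\end{proof}

The last lemma is a conservation law in the spirit of Bode's integrals. Its
value does not depend on the location of the roots.

\begin{lemma}\label{lem:bode}
Let $a$ be a real monic Hurwitz polynomial of degree $n\geq1$, and let
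$\psi(\omega):=a(\omega)/|a(\ii\omega)|$ for $\omega>0$. Then $\psi\geq1$ and
\[
  \int_0^\infty\log\psi(\omega)\,\frac{d\omega}{\omega}=\frac{n\pi^2}8 .
\]
\end{lemma}

\begin{proof}
The coefficients of $a$ are positive, so $\psi\geq1$. Write the roots as
$-\mu_je^{\ii\vartheta_j}$ with $\mu_j>0$ and $|\vartheta_j|<\pi/2$. Since
$|a(\ii\omega)|^2=a(\ii\omega)a(-\ii\omega)$, we have
$\log\psi(\omega)=\sum_jg_{\vartheta_j}(\omega/\mu_j)$, where
\[
  g_\vartheta(x):=\log|1+xe^{\ii\vartheta}|-\tfrac12\log|1+x^2e^{2\ii\vartheta}|
  =g_\vartheta(1/x).
\]
For $|\gamma|<\pi$, termwise integration gives
\[
  \int_0^1\log|1+xe^{\ii\gamma}|\,\frac{dx}x
  =\sum_{m\geq1}\frac{(-1)^{m+1}\cos m\gamma}{m^2}=\frac{\pi^2}{12}-\frac{\gamma^2}4 .
\]
Hence each root contributes
$2\bigl[\frac{\pi^2}{12}-\frac{\vartheta_j^2}4
-\frac14\bigl(\frac{\pi^2}{12}-\vartheta_j^2\bigr)\bigr]=\frac{\pi^2}8$.
\end{proof}

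\section{Bounds imposed by the two types of positivity}\label{sec:bounds}

The trace of a companion matrix equals its last diagonal entry. We show that a
form of this identity survives in all of $\Pn$. As in \cite{FerranteDuality},
the starting point is a single-input controllability Gramian. Here, however,
the input direction is selected by a fixed-point argument, and
\eqref{eq:primal} and \eqref{eq:adjoint} are used together.

\begin{theorem}\label{theo:trace}
For every $A\in\Pn$ there is a unit vector $u\geq0$ such that
$\tr A=u^\top Au$. In particular,
\begin{equation}\label{eq:trace}
  |\tr A|\le\|A\| .
\end{equation}
\end{theorem}

\begin{proof}
Let $b\in\R^n$, $b>0$. Since $bb^\top-\diag(b_j^2)\geq0$, property
\eqref{eq:primal} gives
\[
  G:=\TA(bb^\top)\succeq\TA\bigl(\diag(b_j^2)\bigr)\succ0 .
\]
Set $c:=G^{-1}b$. Multiplying $AG+GA^\top=-bb^\top$ by $G^{-1}$ on both sides,
we get
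\begin{equation}\label{eq:inverse-gramian}
  A^\top G^{-1}+G^{-1}A=-cc^\top .
\end{equation}
By \eqref{eq:adjoint} we have $G^{-1}\geq0$. The diagonal of $G^{-1}$ is
positive, and so $c>0$.

Multiplying \eqref{eq:inverse-gramian} by $G$ and taking traces gives
$2\tr A=-c^\top b$. Evaluating the quadratic forms in
\eqref{eq:inverse-gramian} at $b$ gives $2c^\top Ab=-(c^\top b)^2$. Thus the
positive vector $\hat c(b):=c/(\one^\top c)$, which depends continuously on
$b>0$, satisfies
\begin{equation}\label{eq:bilinear}
  \hat c(b)^\top Ab=(\tr A)\,\hat c(b)^\top b .
\end{equation}

For $0<\eta<1$, the map $b\mapsto\frac\eta n\one+(1-\eta)\hat c(b)$ sends the
compact convex set $\{b\geq\frac\eta n\one:\ \one^\top b=1\}$ into itself. By
Brouwer's theorem it has a fixed point $b_\eta$, and
$b_\eta-\hat c(b_\eta)\to0$ as $\eta\to0$. Along a subsequence, $b_\eta$ and
$\hat c(b_\eta)$ converge to the same nonzero vector $u\geq0$. Passing to the
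limit in \eqref{eq:bilinear} and normalizing $u$ completes the proof.
\end{proof}

The constant in \eqref{eq:trace} is optimal for every $n$. Indeed, as
$t\to\infty$, all entries of the companion matrix of $(s+t)(s+1/t)^{n-1}$ stay
bounded except the last diagonal one, which tends to $-\infty$.

\begin{proposition}\label{prop:bounds}
Every $A\in\Pn$ satisfies $\rho(A)\le1/(2n-1)$ and
\begin{equation}\label{eq:lower}
  \kappa(A)\geq\frac{2\|A\|}{n}\,\one^\top X_A\one\geq n(\log n-2).
\end{equation}
\end{proposition}

\begin{proof}
The class $\Pn$ and the quantities in the statement are invariant under
$A\mapsto tA$, $t>0$, so we assume $\|A\|=1$. If $0<r<\rho(A)$, then
$A\pm rI\in\Pn$. Since $A+rI$ is Hurwitz, $|\tr A|>nr$. Applying
\eqref{eq:trace} to $A-rI$ gives $|\tr A|+nr\le1+r$. Hence $r<1/(2n-1)$.

\medskip

The first inequality in \eqref{eq:lower} follows from $\|\one\|^2=n$. For the
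second, consider the orthonormal basis $\mathcal B$ of $\Sn$ formed by the
matrices $Q_{kk}/2$ and $Q_{kl}/\sqrt2$, $k<l$. By \eqref{eq:primal}, their
images under $\TA$ are positive semidefinite, so the Frobenius norm of each
image is at most its trace. Since
$\one\one^\top=\sum_kQ_{kk}/2+\sum_{k<l}Q_{kl}$, adjointness gives
\[
  \one^\top X_A\one=\tr\TA(\one\one^\top)\geq\sum_{Q\in\mathcal B}\|\TA(Q)\|_F .
\]
By the triangle inequality for the nuclear norm, the last sum is at least the
sum of the singular values of the operator $\TA$ on $\Sn$. By Weyl's inequality,
this is at least the sum of the moduli of its eigenvalues. These are
$-1/(\lambda_h+\lambda_j)$, $h\le j$, where $\lambda_1,\dots,\lambda_n$ are the
eigenvalues of $A$. The spectrum of $A$ is closed under conjugation, and therefore
\begin{equation}\label{eq:energy}
  \one^\top X_A\one\geq\frac12\sum_{h,j}\frac1{|\lambda_h+\bar\lambda_j|}
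  \geq\sum_{m=1}^{n-1}\sum_{j=1}^{n-m}\frac1{|\lambda_{j+m}+\bar\lambda_j|}.
\end{equation}

Write $\lambda_j=-\alpha_j+\ii\omega_j$, ordered so that
$-1\le\omega_1\le\dots\le\omega_n\le1$. By \eqref{eq:trace},
$\sum_j\alpha_j\le1$. For fixed $m$, each gap $\omega_{h+1}-\omega_h$ occurs at
most $m$ times in $\sum_j(\omega_{j+m}-\omega_j)$. Consequently
\[
  \sum_{j=1}^{n-m}|\lambda_{j+m}+\bar\lambda_j|
  \le\sum_{j=1}^{n-m}(\alpha_{j+m}+\alpha_j+\omega_{j+m}-\omega_j)\le2(m+1).
\]
We apply the Cauchy--Schwarz inequality to each inner sum in \eqref{eq:energy}
and use $(n-m)^2=n^2-m(2n-m)$. This gives
\[
  2\,\one^\top X_A\one\geq\sum_{m=1}^{n-1}\frac{(n-m)^2}{m+1}
  \geq n^2\sum_{m=2}^{n}\frac1m-\frac32n^2\geq n^2(\log n-2),
\]
because $\sum_{m=1}^n1/m\geq\log n+\frac12$.
\end{proof}

\section{A class of matrices $A$ attaining the two orders}\label{sec:construction}

The proof of Proposition~\ref{prop:bounds} suggests equally spaced eigenvalues
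on a vertical line close to the imaginary axis. For $\delta>0$ and a
nonsingular, entrywise positive matrix $V$, define the real matrix
\begin{equation}\label{eq:family}
  A(V,\delta):=-\delta I+\tfrac1{\sqrt3}\,V^{-1}(I-2\Pi)DV .
\end{equation}
To diagonalize it, let $\zeta:=e^{\ii\pi/6}$ and $U:=\zeta I+\bar\zeta\Pi$. The
matrix $U$ is normal with eigenvalues $\sqrt3$ and $\ii$, so $\|U\|=\sqrt3$ and
$\|U^{-1}\|=1$. From $\zeta-2\bar\zeta=\sqrt3\,\ii\zeta$ and $\Pi D=-D\Pi$ we get
$U(I-2\Pi)D=\sqrt3\,\ii DU$. Hence
\begin{equation}\label{eq:modal}
  WA(V,\delta)=\Lambda W,\qquad W:=UV,\qquad\Lambda=\diag(\lambda_j):=-\delta I+\ii D .
\end{equation}
Since $W_{jk}=\zeta V_{jk}+\bar\zeta V_{j'k}$, we have
\begin{equation}\label{eq:W-entries}
  |\arg W_{jk}|\le\frac\pi6,\qquad
  \frac{\sqrt3}2(I+\Pi)V\le|W|\le(I+\Pi)V .
\end{equation}

Our first choice of $V$ is a Neumann series, whose columns automatically satisfy
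the hypothesis of Lemma~\ref{lem:schur}. This device is borrowed from the Rubio
de Francia iteration in the theory of weighted inequalities \cite{GCRF}.

\begin{proposition}\label{prop:kappa}
Let $N\in\Sn$ have zero diagonal and entries $N_{hj}=1/|h-j|$ for $h\neq j$. Set
\[
  K:=12\log n,\qquad V:=(I-N/K)^{-1},\qquad\delta:=\frac{\sqrt3}{8K}.
\]
Then $A:=A(V,\delta)$ belongs to $\Pn$ and $\kappa(A)\le400\,n\log n$.
\end{proposition}

\begin{proof}
Since $\sum_{m=1}^{r}1/m\le\log(2r+1)$, the $j$-th row sum of $N$ is at most
$\log[(2j-1)(2n-2j+1)]\le2\log n$. Thus $\|N/K\|\le1/6$. It follows that
$V=\sum_{m\geq0}(N/K)^m$ is entrywise positive and that
$\|V\|\,\|V^{-1}\|\le7/5$.

We have $NV=K(V-I)\le KV$, and $N$ commutes with $\Pi$. By \eqref{eq:W-entries},
\[
  N|W|\le(I+\Pi)NV\le K(I+\Pi)V\le\frac{2K}{\sqrt3}|W| .
\]
The matrix $\Gamma$ of Lemma~\ref{lem:criterion} has off-diagonal entries
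$1/(2\delta-\ii(h-j))$, so $|\Gamma|\le N$. Lemma~\ref{lem:schur} now gives
$2\delta\|\Gamma\|_{p,q}\le4\delta K/\sqrt3=\cos(\pi/3)$ for all columns $p,q$
of $|W|$. Hence $A\in\Pn$ by Lemma~\ref{lem:criterion}.

Finally, let $\chi:=\|W\|\,\|W^{-1}\|\le7\sqrt3/5$. As $\delta\le1/2$,
\eqref{eq:modal} gives $\|A\|\le\chi n/2$ and $\|e^{At}\|\le\chi e^{-\delta t}$.
From $X_A=\int_0^\infty e^{A^\top t}e^{At}\,dt$ we get
$\|X_A\|\le\chi^2/(2\delta)$, and so
\[
  \kappa(A)\le\frac{n\chi^3}{2\delta}\le144\Bigl(\frac75\Bigr)^3n\log n\le400\,n\log n .
  \qedhere
\]
\end{proof}

Propositions~\ref{prop:bounds} and \ref{prop:kappa} together prove our first
main result.

\begin{theorem}\label{theo:kappa}
For every $n\geq2$,
\[
  n(\log n-2)\le\inf_{A\in\Pn}\kappa(A)\le400\,n\log n .
\]
\end{theorem}

\subsection{Neighbourhoods of optimal order}

The matrix of Proposition~\ref{prop:kappa} is destabilized by adding $\delta I$,
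so it has $\rho(A)\lesssim1/(n\log n)$. To reach the order $1/n$, the damping
$\delta$ must not depend on $n$. We therefore exploit the cancellations in
$\Gamma$, which the bound $|\Gamma|\le N$ ignores. We must also ensure that a
perturbation which is small only in norm changes each entry of $W$ by a small
fraction of its own size. Lemma~\ref{lem:weights} serves both purposes.

\begin{proposition}\label{prop:rho}
There are absolute constants $\delta,r>0$ with the following property. For every
$n\geq2$, if $V$ is the matrix of Lemma~\ref{lem:V} and $A:=A(V,\delta)$, then
$\|A\|\le3n$, and $A+E\in\Pn$ for all $E\in\R^{n\times n}$ with $\|E\|\le r$.
\end{proposition}

\begin{proof}
We will choose $\delta\le1/6$. Since $V$ commutes with $\Pi$ and
$\|I-2\Pi\|=3$, Lemma~\ref{lem:V} gives
$\|A\|\le\delta+\frac{3\sqrt3}2n\le3n$. Together with \eqref{eq:W-entries} and
the identity $j'-k=k'-j$, it also gives
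\begin{equation}\label{eq:W-size}
  \|W^{-1}\|\le2,\qquad|W_{jk}|\asymp p_k(j).
\end{equation}

\medskip

\noindent\textit{Step 1: Choice of $\delta$.}
Suppose that a real matrix $\tilde A$ satisfies
$\tilde W\tilde A=\diag(\tilde\lambda_j)\tilde W$, where $\tilde W$ is
nonsingular and
\begin{equation}\label{eq:close}
  |\tilde\lambda_j-\lambda_j|\le\frac\delta2,\qquad
  |\tilde W_{jk}-W_{jk}|\le\frac{|W_{jk}|}{10}\qquad\text{for all }j,k.
\end{equation}
Then $-3\delta/2\le\Re[\tilde\lambda_j]<0$ and $|\tilde W_{jk}|\asymp p_k(j)$.
Also, $|\arg\tilde W_{jk}|\le\pi/6+\arcsin(1/10)\le\pi/5$.

Let $\tilde\Gamma$ be the matrix of Lemma~\ref{lem:criterion} for $\tilde A$. For
$h\neq j$ we have $\tilde\lambda_h+\overline{\tilde\lambda_j}=\ii(h-j+e_{hj})$
with $|e_{hj}|\le3\delta\le1/2$. Thus
\[
  \Bigl|-\ii\tilde\Gamma_{hj}-\frac1{h-j}\Bigr|
  =\frac{|e_{hj}|}{|h-j|\,|h-j+e_{hj}|}\le\frac1{(h-j)^2},
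\]
and Lemma~\ref{lem:weights} yields $\|\tilde\Gamma\|_{p_k,p_l}\lesssim1$.
Replacing $p_k,p_l$ with the corresponding columns $p,q$ of $|\tilde W|$
multiplies $\Phi$ by a diagonal matrix with entries $\asymp1$. Hence
$\|\tilde\Gamma\|_{p,q}\le K_0$, where $K_0$ depends neither on $n$ nor on
$\delta\le1/6$. We fix
\[
  \delta:=\min\Bigl\{\frac16,\ \frac{\cos(2\pi/5)}{3K_0}\Bigr\}.
\]
By Lemma~\ref{lem:criterion} with $\alpha=3\delta/2$ and $\theta=\pi/5$,
condition \eqref{eq:close} now implies $\tilde A\in\Pn$.

\medskip

\noindent\textit{Step 2: Choice of $r$.}
Let $F(z):=(zI-A)^{-1}=W^{-1}(zI-\Lambda)^{-1}W$, and let $\gamma_j$ be the circle
$|z-\lambda_j|=\delta/2$. These circles bound disjoint discs. On $\gamma_j$ we
have $|z-\lambda_h|\geq\frac\delta2(1+|h-j|)$ for all $h$. Since $\delta$ is now
an absolute constant, \eqref{eq:W-size} and \eqref{eq:convolution} give
\[
  \|F(z)\eps_k\|^2\lesssim\sum_{h=1}^n\frac{p_k(h)^2}{(1+|h-j|)^2}
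  \lesssim|W_{jk}|^2\qquad(z\in\gamma_j).
\]
The $j$-th row $w_j$ of $W$ satisfies $\|w_j\|\lesssim1$, because $v$ is square
summable. Hence there is an absolute constant $K_1\geq1$ such that, for
$z\in\gamma_j$,
\begin{equation}\label{eq:resolvent}
  \|F(z)\eps_k\|\le K_1|W_{jk}|,\qquad\|w_j\|\le K_1,\qquad
  \|F(z)\|\le\|F(z)\|_F\le K_1^2 .
\end{equation}

Let $r:=1/(10K_1^4)$, let $E$ be real with $\|E\|\le r$, and set $\tilde A:=A+E$.
For $0\le t\le1$ and $z\in\gamma_j$, the matrix $zI-A-tE$ is invertible and its
inverse has norm at most $2K_1^2$. By continuity in $t$, each $\gamma_j$ encloses
exactly one eigenvalue $\tilde\lambda_j$ of $\tilde A$, counted with multiplicity.
With $\tilde F(z):=(zI-\tilde A)^{-1}$, let $\tilde W$ be the matrix with rows
\[
  \tilde w_j:=\frac1{2\pi\ii}\oint_{\gamma_j}w_j\tilde F(z)\,dz .
\]
This is $w_j$ multiplied by the spectral projector of $\tilde\lambda_j$, so
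$\tilde w_j\tilde A=\tilde\lambda_j\tilde w_j$. The same integral with $F$ in
place of $\tilde F$ equals $w_j$. From $\tilde F-F=\tilde FEF$ and
\eqref{eq:resolvent} we obtain
\[
  |\tilde W_{jk}-W_{jk}|
  \le\frac\delta2\max_{z\in\gamma_j}|w_j\tilde F(z)EF(z)\eps_k|
  \le\delta K_1^4r\,|W_{jk}|\le\frac{|W_{jk}|}{10}.
\]
In particular the $\tilde w_j$ are nonzero. They are left eigenvectors for
distinct eigenvalues, so $\tilde W$ is nonsingular. Thus \eqref{eq:close} holds,
and $\tilde A\in\Pn$ by Step~1.
\end{proof}

Taking $c_0:=r/3$ and recalling Proposition~\ref{prop:bounds}, we obtain our
second main result.

\begin{theorem}\label{theo:rho}
There is an absolute constant $c_0>0$ such that, for every $n\geq2$,
\[
  \frac{c_0}n\le\sup_{A\in\Pn}\rho(A)\le\frac1{2n-1}.
\]
\end{theorem}

\section{The class generated by companion matrices}\label{sec:companion}

We now compare Theorems~\ref{theo:kappa} and \ref{theo:rho} with the best that can
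be done in $\Cn$. Let $a(s)=\sum_{m=0}^na_ms^m$, $a_n=1$, be a real Hurwitz
polynomial, with companion matrix
\begin{equation}\label{eq:companion}
  C:=\begin{bmatrix}
  0&1&&0\\
  \vdots&&\ddots&\\
  0&0&&1\\
  -a_0&-a_1&\cdots&-a_{n-1}
  \end{bmatrix}.
\end{equation}
Multiplication by $sI-C$ confirms the standard formula
\begin{equation}\label{eq:companion-resolvent}
  [(sI-C)^{-1}]_{jk}=\frac{s^{j-k-1}}{a(s)}\times
  \begin{cases}
  \phantom{-}\sum_{m\geq k}a_ms^m,&j\le k,\\[1mm]
  -\sum_{m<k}a_ms^m,&j>k.
  \end{cases}
\end{equation}
The diagonal entries of $e^{Ct}$ are unaffected by diagonal changes of basis. The
next result shows that they give a lower bound under all nonnegative ones. The
reason is the companion-matrix theorem itself, that is, the fact that $C\in\Pn$
\cite{FerranteDuality,WCC}.

\begin{proposition}\label{prop:diagonal}
Let $A=T^{-1}CT$, with $T\geq0$ nonsingular. Then
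\[
  \|X_A\|\geq\int_0^\infty[e^{Ct}]_{kk}^2\,dt\qquad(k=1,\dots,n).
\]
\end{proposition}

\begin{proof}
We have $X_A=T^\top XT$ with $X:=\mathcal T_C^*(T^{-\top}T^{-1})$, and $X\geq0$
because $C\in\Pn$. Let $y:=T^\top\eps_k$. Then $X_A\geq X_{kk}\,yy^\top\geq0$
entrywise. The spectral norm is monotone on nonnegative matrices, so
\[
  \|X_A\|\geq\|y\|^2X_{kk}=\|y\|^2\int_0^\infty\|T^{-1}e^{Ct}\eps_k\|^2\,dt
  \geq\int_0^\infty\bigl(y^\top T^{-1}e^{Ct}\eps_k\bigr)^2dt .
\]
It remains to note that $y^\top T^{-1}=\eps_k^\top$.
\end{proof}

In the upper bound below we place the roots according to the tapered exponential
clustering known from rational approximation \cite{TNW}.

\begin{theorem}\label{theo:companion}
For every $n\geq2$,
\[
  \frac{e^{\pi\sqrt{n/2}}}{350\,n^3}\le\inf_{A\in\Cn}\kappa(A)
  \lesssim n^{9/2}e^{\pi\sqrt{n/2}} .
\]
\end{theorem}

\begin{proof}
\textit{Lower bound.}
A positive multiple of a Hurwitz companion matrix is brought back to companion
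form by a positive diagonal similarity. Hence $\Cn$ is invariant under positive
scaling, and we may take $A=T^{-1}CT$ with $\|A\|=1$. By
\eqref{eq:companion-resolvent}, for $\xi\neq1$,
\[
  \sum_{k=1}^n\xi^{k-1}[(sI-C)^{-1}]_{kk}=\frac{a(\xi s)-a(s)}{(\xi-1)\,s\,a(s)} .
\]
Choose $s=\ii\omega$ and $\xi=-\ii$, and let $\psi$ be as in Lemma~\ref{lem:bode}.
The Cauchy--Schwarz inequality gives
\[
  \frac{(\psi(\omega)-1)^2}{\omega^2}
  \le2n\sum_{k=1}^n\bigl|[(\ii\omega I-C)^{-1}]_{kk}\bigr|^2 .
\]
By Parseval's identity and Proposition~\ref{prop:diagonal}, the integral of each
summand over $(0,\infty)$ is at most $\pi\|X_A\|$. Therefore
\begin{equation}\label{eq:L}
  \int_0^\infty\frac{(\psi(\omega)-1)^2}{\omega^2}\,d\omega\le L:=\pi n^2\kappa(A).
\end{equation}

Put $\ell:=\log(2nL)>0$, and split the integral of Lemma~\ref{lem:bode} at $1/L$
and $2n$. On $(0,1/L)$ we use $\log\psi\le\psi-1$. By \eqref{eq:L} and the
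Cauchy--Schwarz inequality, this part is at most $1$. On $(2n,\infty)$ we use the
fact that the roots of $a$ have modulus at most $1$. Then
$\log\psi(\omega)\le n\log\frac{\omega+1}{\omega-1}\le4n/\omega$, and this part is
at most $2$. On the middle interval write $\psi=1+\sqrt{L\omega}\,f$, so that
$f\geq0$ and $\int f^2\,d\omega/\omega\le1$. There
$\log\psi\le\frac12\log(L\omega)+f$, and this part is at most
$\ell^2/4+\sqrt\ell$. Altogether,
\[
  \frac{n\pi^2}8\le\frac{\ell^2}4+\sqrt\ell+3\le\frac{(\ell+4)^2}4 .
\]
Thus $2\pi n^3\kappa(A)=e^\ell\geq e^{\pi\sqrt{n/2}-4}$. Since $2\pi e^4<350$, the
lower bound follows.

\medskip

\noindent\textit{Upper bound.}
Let
\[
  \mu_j:=e^{\pi\sqrt{j/2}},\qquad a(s):=\prod_{j=1}^n(s+\mu_j),\qquad
  T:=\diag(1/a_1,\dots,1/a_n),
\]
and $A:=T^{-1}CT$. By Newton's inequalities the sequence $(a_m)$ is log-concave.
Each of the $2n-1$ nonzero entries of $A$ has modulus $a_{k-1}/a_k$ for some $k$,
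and $a_{k-1}/a_k\le a_{n-1}\le n\mu_n$. Hence $\|A\|\lesssim n^{3/2}\mu_n$.

Fix $\omega>0$ and let $\beta_m:=a_m\omega^m$. By \eqref{eq:companion-resolvent},
\[
  \bigl|[(\ii\omega I-A)^{-1}]_{jk}\bigr|
  \le\frac1{\omega|a(\ii\omega)|}\sum_m\frac{\beta_j\beta_m}{\beta_k},
\]
where every term has $j\le k\le m$ or $m<k<j$. In both cases $1\le j+m-k\le n$,
and log-concavity gives $\beta_j\beta_m/\beta_k\le\beta_{j+m-k}$. The sum is
therefore at most $a(\omega)-a_0$. Since
$a(\omega)-a_0\le\omega a'(\omega)\le n\omega a(\omega)$, we conclude that
\begin{equation}\label{eq:entry-bound}
  \bigl|[(\ii\omega I-A)^{-1}]_{jk}\bigr|\le\psi(\omega)\min\{n,1/\omega\}.
\end{equation}

It remains to bound $\psi$. We have $\log\psi(e^y)=\sum_j\phi(y-\pi\sqrt{j/2})$,
where $\phi(u):=\frac12\log(1+1/\cosh u)$. The function $\phi$ is unimodal and
decays exponentially, and $\int_\R\phi=\pi^2/8$ by Lemma~\ref{lem:bode} in degree
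one. The sum of a nonnegative unimodal function over the positive integers exceeds
its integral over $(0,\infty)$ by at most its maximum. Substituting
$u=\pi\sqrt{j/2}$ in that integral and using $u\le\max\{y,0\}+|u-y|$, we get
\[
  \log\psi(e^y)\le\phi(0)+\frac4{\pi^2}\int_0^\infty u\,\phi(y-u)\,du
  \le\tfrac12\max\{y,0\}+O(1).
\]
Thus $\psi(\omega)^2\lesssim\max\{1,\omega\}$. For $\omega\geq n\mu_n$ we also have
$\psi(\omega)\le\prod_j(1+\mu_j/\omega)\le e$. Parseval's identity and
\eqref{eq:entry-bound} now give
\[
  \|X_A\|\le\tr X_A\le\frac{n^2}\pi\int_0^\infty\psi(\omega)^2\min\{n,1/\omega\}^2\,d\omega
  \lesssim n^2\bigl(n+\log(n\mu_n)\bigr)\lesssim n^3 .
\]
Hence $\kappa(A)\lesssim n^{9/2}\mu_n$.
\end{proof}

A similar gap separates the two classes with respect to $\rho$.

\begin{corollary}\label{cor:rho}
Every $A\in\Cn$ satisfies $\rho(A)\le15\,n^{3/4}e^{-\frac\pi4\sqrt{n/2}}$.
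\end{corollary}

\begin{proof}
Let $\|A\|=1$, and let $\eta\in(0,1]$ be the minimum over $\omega\in\R$ of the least
singular value of $A-\ii\omega I$. That singular value is at least $|\omega|-1$.
Hence the minimum is attained at some $\omega$ with $|\omega|\le2$, and Parseval's
identity gives $\|X_A\|\le(4\eta^{-2}+2)/(2\pi)\le\eta^{-2}$.

For this $\omega$, take a unit vector $z=x+\ii y$ such that $d:=(A-\ii\omega I)z$
has norm $\eta$. After multiplying $z$ by a unimodular scalar we have
$z^\top z\geq0$, that is, $x^\top y=0$ and $\|x\|\geq\|y\|$. If
$\|y\|\geq\sqrt\eta/2$, set
\[
  E:=-\frac{\Re[d]\,x^\top}{\|x\|^2}-\frac{\Im[d]\,y^\top}{\|y\|^2}.
\]
Then $(A+E)z=\ii\omega z$ and $\|E\|\le\eta/\|y\|\le2\sqrt\eta$. Otherwise set
$E:=-Axx^\top/\|x\|^2$. Then $(A+E)x=0$, and $Ax=\Re[d]-\omega y$ gives
$\|E\|\le2\sqrt{2\eta}$. In both cases $E$ is real and $A+E$ is not Hurwitz. Thus
$\rho(A)^4\le64\eta^2\le128/\kappa(A)$, and Theorem~\ref{theo:companion} applies.
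\end{proof}

Every matrix within distance $r/2$ of the matrix in Proposition~\ref{prop:rho} has
$\rho\gtrsim1/n$. By Corollary~\ref{cor:rho}, for large $n$ this entire ball lies
in $\Pn\setminus\Cn$.

\section{Control and filtering interpretations}\label{sec:interpretations}

\subsection{A budget for the decay rates}

Inequality \eqref{eq:trace} says that, for $A\in\Pn$, the decay rates
$|\Re[\lambda_j]|$ of all the modes of $\dot x=Ax$ add up to at most $\|A\|$. For a
general Hurwitz matrix the sum can be $n\|A\|$. In particular, a system with
property \eqref{eq:adjoint} always has a time constant of at least $n/\|A\|$. This
order is attained in Proposition~\ref{prop:rho}, where every time constant equals
$1/\delta\lesssim n/\|A\|$.

\subsection{Averaging does not remove the noise}

Consider the stochastic system
\[
  dz_t=A^\top z_t\,dt+G\,dw_t,
\]
where $A$ is Hurwitz and $w_t$ is a standard vector Wiener process. Its stationary
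covariance is $\TAs(GG^\top)$. As observed in \cite{FerranteCompanion}, property
\eqref{eq:adjoint} means that the stationary state components are nonnegatively
correlated for every $G$. Take $G=I$ and $\|A\|=1$, and let
$\bar z:=\frac1n\one^\top z$ be the average of the components. For $A=-I$ the
stationary variance of $\bar z$ is $1/(2n)$. For $A\in\Pn$, inequality
\eqref{eq:lower} gives instead
\[
  \operatorname{Var}(\bar z)=\frac{\one^\top X_A\one}{n^2}\geq\frac12\log n-1 .
\]
Thus the variance of the average diverges with the dimension. The logarithmic rate
is optimal: the matrix of Proposition~\ref{prop:kappa}, scaled to unit norm, has
$\operatorname{Var}(\bar z)\le200\log n$.

\section{Conclusions}\label{sec:conclusions}

Entrywise nonnegativity of all Lyapunov solutions with positive semidefinite forcing
requires a condition number of order at least $n\log n$, and it tolerates relative
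perturbations of order at most $1/n$. Each of these orders is attained by an explicit
matrix of the form \eqref{eq:family}. Companion matrices and their nonnegative
similarities fall short of both by a factor $e^{\Omega(\sqrt n)}$.

We have not determined the optimal constants in Theorems~\ref{theo:kappa} and
\ref{theo:rho}, and we do not claim that the exponent in Corollary~\ref{cor:rho} is
sharp. The two orders are attained by different matrices, and we do not know whether
one sequence of matrices can attain both. It would also be of interest to find the
best conditioned member of $\Pn$ with a prescribed characteristic polynomial.

\begin{thebibliography}{9}

\bibitem{FerranteDuality}
A.~Ferrante, A duality reformulation of the companion-matrix Lyapunov problem,
arXiv preprint, September 2026.

\bibitem{FerranteCompanion}
A.~Ferrante, On the Lyapunov equation with the state matrix in companion form,
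arXiv:2606.16492, 2026.

\bibitem{GCRF}
J.~Garc\'ia-Cuerva and J.~L.~Rubio de Francia, \emph{Weighted Norm Inequalities and
Related Topics}, North-Holland, 1985.

\bibitem{HewerKenney}
G.~Hewer and C.~Kenney, The sensitivity of the stable Lyapunov equation,
\emph{SIAM J. Control Optim.} 26 (1988), 321--344.

\bibitem{HMW}
R.~Hunt, B.~Muckenhoupt and R.~Wheeden, Weighted norm inequalities for the conjugate
function and Hilbert transform, \emph{Trans. Amer. Math. Soc.} 176 (1973), 227--251.

\bibitem{KenneyLaub}
C.~Kenney and A.~J.~Laub, Controllability and stability radii for companion form
systems, \emph{Math. Control Signals Systems} 1 (1988), 239--256.

\bibitem{MullhauptRiedel}
A.~Mullhaupt and K.~Riedel, Exponential condition number of solutions of the discrete
Lyapunov equation, arXiv:1803.04046.

\bibitem{TNW}
L.~N.~Trefethen, Y.~Nakatsukasa and J.~A.~C.~Weideman, Exponential node clustering at
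singularities for rational approximation, quadrature, and PDEs,
\emph{Numer. Math.} 147 (2021), 227--254.

\bibitem{WCC}
M.~Wang, P.~Colaneri and J.~Chen, Elementwise positivity of the solution to Lyapunov
equation for Hurwitz companion matrices, arXiv:2609.11651, 2026.

\end{thebibliography}

\end{document}
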